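# When marginal association controls total feature importance: convex classifiers with independent features

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explainability; Sensitivity measures; Measures of statistical association; Feature screening; Log-concavity

## Abstract

A classifier can rely on a feature that is statistically independent of its forecasts. The feature distributions that exclude this quantitatively for convex decision regions are determined. Features are taken to be independent and identically distributed with finite positive variance, and class probabilities to be bounded away from zero. The probability that resampling a feature changes class membership is shown to be at most a dimension-free multiple of the square root of its 1-norm measure of association if and only if the common law is strictly log-concave and meets an explicit condition at the two ends of its support. Normal, logistic and Gumbel laws qualify, while uniform, Laplace and truncated normal laws do not. The exponent is optimal. The same condition is shown to characterize dimension-free stability of the Brunn–Minkowski inequality for convex sets under these product measures. For qualifying laws, a tuning-free given-data estimator yields simultaneous bounds on the total importance of all features.

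## 1. Introduction

Measures of statistical association are among the cheapest explanations of a classifier. They look at one feature at a time, need no further model evaluations and do not alter the data. Borgonovo et al. (2023) define such measures for non-ordered labels, and their Xi-method computes them on both the observed labels and the model forecasts. They prove the zero-independence property and compare the resulting rankings empirically with the permutation importance of Breiman (2001).

An analyst who sees a small value would like to conclude that the model makes little use of the feature. Zero-independence does not justify this step. If $X_1$ and $X_2$ are independent standard normal variables, the sign of $X_1X_2$ is independent of each of them, although it depends entirely on the pair. Some restriction on the classifier is needed.

Convexity of a decision region is a natural restriction. It holds for every class of a linear, nearest-centroid or multinomial naive Bayes rule, and for acceptance regions defined by any number of convex constraints. It allows non-monotone effects and interactions of every order. It is not sufficient on its own: with uniform features, a convex region can still hide a feature from its measure of association.

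We determine when it is sufficient. Let $\xi_i$ be the 1-norm association between feature $i$ and a class, and let $\pi_i$ be the probability that resampling the feature changes membership in that class. Among all nondegenerate laws with finite variance, we characterize those for which independent features with that law satisfy
$$\pi_i\le C\sqrt{\xi_i}$$
for every convex region of probability at least $p_0$, with $C$ depending only on the law and on $p_0$. There are exactly three obstructions: failure of log-concavity, an interval on which the log-density is affine, and a support that ends too abruptly. In their absence, a quantity computed from one column of the dataset controls all the interactions of that feature, however many other features there are.

Section 2 fixes notation and discusses related work. Section 3 states the characterization, and Section 4 applies it to screening. Section 5 constructs the three obstructions. Section 6 discusses limitations, and Section 7 contains the proofs.

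## 2. Marginal association and total importance

Let $\mathbf X=(X_1,\dots,X_n)$ have independent components and let $\Lambda=\widehat g(\mathbf X)$ be the forecast of a fixed classifier. Choose a label $\ell$, and write $Y=\mathbb 1\{\Lambda=\ell\}$ and $p=\mathbb P(Y=1)$. The set $\{\widehat g=\ell\}$ is the *decision region*. Convex sets are taken to be Borel.

The class-level prediction explanation of Borgonovo et al. (2023) based on the 1-norm is
$$\xi_i=2\,\mathbb E\,\big|\mathbb P(Y=1\mid X_i)-p\big|. \tag{1}$$
Let $Y^{(i)}$ be the value of $Y$ after $X_i$ is replaced by an independent copy. We call
$$\pi_i=\mathbb P\big(Y\ne Y^{(i)}\big) \tag{2}$$
the *flip probability*. It vanishes exactly when $Y$ is almost surely a function of the other features. The ratio $\pi_i/(2p(1-p))$ is the total-effect index of Homma and Saltelli (1996) for $Y$. Jensen's inequality gives $\xi_i/2\le\pi_i$. Our subject is the reverse bound, which marginal screening theory usually replaces by an assumption on the marginal signal (Fan and Lv, 2008).

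The closest earlier work concerns the normal law. Vempala (2010) proposes to find the relevant directions of a convex region from the variance reduction within it. Klivans et al. (2024) point out that this requires an approximate version of his lemma, and obtain guarantees for intersections of halfspaces whose cost is exponential in the number of halfspaces and the inverse accuracy. De et al. (2022) show that a symmetric convex set does not depend on a direction with zero variance reduction. They conjecture a dimension-free approximate version, which is a Gaussian instance of our question, and report a result of Eldan and Mikulincer in Wasserstein distance. We know of no earlier work that identifies the laws for which such bounds hold.

The geometric side of the problem is the Brunn–Minkowski inequality. If $\mu$ has a log-concave density and $A,B$ are convex sets of positive measure, then
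$$\delta(A,B):=\log\frac{\mu\big(\tfrac12(A+B)\big)}{\sqrt{\mu(A)\mu(B)}}\ \ge\ 0 \tag{3}$$
(Prékopa, 1973). For the Euclidean inequality and its functional forms, Figalli et al. (2009, 2025) prove sharp square-root stability up to translations, with constants that grow with the dimension. Eldan and Klartag (2014) study the role of the dimension using weaker notions of closeness. Here we need the symmetric difference, no translations, and constants that do not depend on the dimension.

## 3. A square-root law for convex decision regions

**Definition 1** (Rigid law). A law $\nu$ on $\mathbb R$ with distribution function $G$ is *rigid* if:

(i) it has a density $\rho=e^{-U}$ on an open interval $S$, zero elsewhere, and $U$ is strictly convex on $S$;

(ii) for some $\kappa\in(0,1)$, the function $G^\kappa$ is convex near the lower end of $S$, and $\bar G^\kappa$ is convex near the upper end, where $\bar G=1-G$.

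For a smooth density, (ii) says that $G\rho'/\rho^2$ and $-\bar G\rho'/\rho^2$ have positive lower limits at the respective ends. The normal, logistic and Gumbel laws are rigid. So are gamma and Weibull laws with shape above one, and beta laws with both parameters above one. Uniform, exponential, Laplace, lognormal and discrete laws violate (i). A truncated normal law satisfies (i) and violates (ii).

**Theorem 2.** *Let $\nu$ be a nondegenerate law on $\mathbb R$ with finite variance. The following are equivalent.*

*(a) The law $\nu$ is rigid.*

*(b) For every $p_0>0$ there is $C<\infty$ such that $\pi_i\le C\sqrt{\xi_i}$ for all $n$, all $i\le n$ and all convex decision regions with $p\ge p_0$, when $\mathbf X\sim\nu^{\otimes n}$.*

*(c) For every $p_0>0$ there is $C<\infty$ such that $\mu(A\triangle B)^2\le C\,\delta(A,B)$ for all $n$ and all convex $A,B\subset\mathbb R^n$ of measure at least $p_0$, where $\mu=\nu^{\otimes n}$.*

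*For no such $\nu$ does (b) hold with an exponent larger than $1/2$. If $\nu$ has bounded support and is not rigid, there is a sequence of convex regions along which $p$ and $\pi_1$ stay bounded away from zero while $\xi_1\to0$.*

The positive part does not require identical marginals. Given a finite family $\mathcal N$ of rigid laws, an *$\mathcal N$-product* is a finite product of laws, each an invertible affine image of a member of $\mathcal N$.

**Theorem 3.** *For every $p_0>0$ there is $C=C(\mathcal N,p_0)$ such that*
$$\mu(A\triangle B)^2\le C\,\delta(A,B)$$
*for every $\mathcal N$-product $\mu$ and all convex sets $A,B$ of measure at least $p_0$.*

**Theorem 4.** *Let $X_i$ have a unimodal density and be independent of the other features, whose joint law is an $\mathcal N$-product. If the decision region is convex and $p\ge p_0$, then*
$$\tfrac12\,\xi_i\le\pi_i\le C_0\sqrt{\xi_i},\qquad C_0=C_0(\mathcal N,p_0). \tag{4}$$

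The proof has two stages. The first uses rigidity to show that a small deficit (3) forces a small symmetric difference, uniformly in the dimension. The second uses only log-concavity and upgrades this qualitative statement to the optimal exponent.

## 4. Application: screening with the Xi-method

Theorem 4 extends at once in three directions.

*Several classes.* Suppose that all classes but at most one have convex regions of probability at least $p_0$. Summing (4) over these classes bounds the probability that resampling $X_i$ changes the predicted label by a multiple of the square root of the all-class explanation $\sum_\ell\mathbb E|\mathbb P(\Lambda=\ell\mid X_i)-\mathbb P(\Lambda=\ell)|$. That probability also bounds the resulting change in the misclassification rate.

*Dataset explanations.* The other inputs need not be observed. Hence (4) applies to the true labels whenever the class event is convex in the features and in independent rigid noise variables, as in a multinomial probit model.

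*Linear dependence.* Suppose that the other features are an affine image of an $\mathcal N$-product, and that $X_i$ is an affine function of them plus an independent residual with unimodal density. Convexity survives the change of variables. The association between $Y$ and the residual therefore controls the flip probability under conditional resampling of $X_i$, in the sense of Strobl et al. (2008). This covers every nondegenerate multivariate normal law.

Convexity also removes the need to choose a partition when estimating $\xi_i$. Given $N$ independent observations of $(\mathbf X,Y)$, sort them by $X_i$. Let $S_k$ be the sum of the first $k$ values of $Y-\bar Y$, where $\bar Y$ is the sample mean. Define the statistic, of the type introduced by Kuiper (1960),
$$\widehat\xi_i=\frac4N\Big(\max_{0\le k\le N}S_k-\min_{0\le k\le N}S_k\Big).$$

**Proposition 5.** *Let the law of $\mathbf X$ be an $\mathcal N$-product and let the region be convex with $p\ge p_0$. For $\alpha\in(0,1)$ put $\varepsilon_N=24\sqrt{\log(4n/\alpha)/(2N)}$. With probability at least $1-\alpha$, simultaneously for all $i$,*
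$$|\widehat\xi_i-\xi_i|\le\varepsilon_N\qquad\text{and}\qquad\tfrac12(\widehat\xi_i-\varepsilon_N)\le\pi_i\le C_0(\widehat\xi_i+\varepsilon_N)^{1/2}.$$

On this event, the rule that keeps the features with $\widehat\xi_i>\varepsilon_N$ keeps no unused feature. It keeps every feature with $\pi_i>C_0\sqrt{2\varepsilon_N}$, a threshold of order $(\log n/N)^{1/4}$ for fixed $\alpha$. For normal features in high dimension, no given-data rule improves this order, even if it examines the features jointly.

**Proposition 6.** *There is $c>0$ with the following property. Let the features be independent standard normal, let $N$ be sufficiently large and let $N^3\le n\le e^N$. For every selection rule based on $N$ observations of $(\mathbf X,Y)$, there is a convex region with $p\ge1/3$ such that, with probability at least $1/2$, the rule keeps a feature with $\pi_i=0$ or discards one with $\pi_i\ge c(\log n/N)^{1/4}$.*

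## 5. Analytical test cases: three ways to hide a feature

Let $\nu$ be nondegenerate with finite variance. A *masking sequence* is a sequence of convex subsets of $[-1,1]\times\mathbb R^d$, where $d$ may vary, whose sections $K_s$ satisfy
$$\nu^{\otimes d}(K_s)\to q,\qquad\liminf\nu^{\otimes d}(K_s\triangle K_{s'})\ge c\,|s-s'| \tag{5}$$
for some $q,c>0$ and all $s,s'\in[-1,1]$. The sections move while their probability stays fixed. Examples 7–9 give a masking sequence for every such law that is not rigid.

**Example 7** (An affine piece). Suppose that the log-density is affine on $[x_0-3h,x_0+3h]$. Take $d=2$ and
$$K_s=\{z:|z_1-x_0-sh|\le2h,\ |z_2-x_0+sh|\le2h\}.$$
The two constraints have probabilities $ke^{\lambda s}$ and $ke^{-\lambda s}$ for some $k,\lambda$. Their product is constant, and (5) follows.

**Example 8** (An abrupt end). Suppose that $\nu$ is log-concave and that (ii) fails, say at the upper end. Let $I(u)=\rho(\bar G^{-1}(u))$ be the density-quantile function (Parzen, 1979). It is positive and concave on $(0,1)$ (Bobkov, 1996). Convexity of $\bar G^\kappa$ near the upper end means that $u^{\kappa-1}I(u)$ is nondecreasing near zero. Since this fails for every $\kappa<1$, there are $u_k\to0$ with $\limsup u_kI'(u_k)/I(u_k)\le0$.

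On $[u_k,3u_k]$, concavity bounds $I(u)$ above by the tangent at $u_k$ and below by $I(u_k)(1-u)/(1-u_k)$. Thus $I=(1+o(1))I(u_k)$ there. With $x_k=\bar G^{-1}(u_k)$ and $h_k=u_k/I(u_k)$, we get
$$\bar G(x_k-yh_k)=u_k(1+y+o(1)),\qquad0\le y\le1.$$
Take two blocks of $\lceil1/u_k\rceil$ coordinates. Let $K_s$ require the maximum of the first block to be at most $x_k-\frac{1+s}2h_k$, and that of the second to be at most $x_k-\frac{1-s}2h_k$. The measure of $K_s\cap K_{s'}$ tends to $e^{-3-|s-s'|/2}$, which gives (5).

**Example 9** (No log-concave density). Nondegenerate weak limits of log-concave laws have log-concave densities. So if $\nu$ has none, neither has $\nu_\varepsilon=\nu*N(0,\varepsilon^2)$ for some $\varepsilon>0$. The density of $\nu_\varepsilon$ is smooth and positive, and its logarithm has a positive second derivative somewhere. For a short interval $J$ around that point, $k(t)=\nu_\varepsilon(J+t)$ satisfies $(\log k)''(0)>0$. With $\Phi$ the standard normal distribution function,
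$$r(t)=\Phi^{-1}\Big(\frac{k(0)^2}{2k(t)k(-t)}\Big)$$
has $r''(0)<0$, so it is concave on some interval $[-h,h]$ with $2h\le|J|$.

Let $W_1,W_2,W_3$ be standardized sums over three disjoint blocks of coordinates, none containing $z_1$ or $z_2$. Put
$$K_s=\{z_1+\varepsilon W_1\in J+sh,\quad z_2+\varepsilon W_2\in J-sh,\quad W_3\le r(sh)\}.$$
These constraints are jointly convex in $(s,z)$. As the blocks grow, the central limit theorem gives the limit $q=k(0)^2/2$ for every $s$. The motion of the first interval gives the second part of (5).

**Example 10** (The exponent). Let $W$ be the standardized sum of $X_2,\dots,X_n$, and take the region $\{|W+\theta(X_1-\mathbb EX_1)|\le1\}$. As $n\to\infty$, $W$ becomes standard normal. The function $t\mapsto\Phi(1-t)-\Phi(-1-t)$ is even with bounded second derivative, so the limit of $\xi_1$ is $O(\theta^2)$. As $\theta\downarrow0$, the limit of $\pi_1$ is asymptotic to $2\Phi'(1)\,\theta\,\mathbb E|X_1-X_1'|$, where $X_1'$ is an independent copy.

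## 6. Final remarks

For convex regions and independent rigid features, a small measure of association does show that the classifier makes little use of the feature. For every other common law with finite variance, the dimension-free square-root bound fails. Example 8 shows that the failure can be caused by extremes alone: truncating a normal law, however far in the tail, destroys the bound once there are enough features.

The constants depend on the marginal laws and on the lower bound for the class probability. We have not tried to make them numerically useful, although the selection rule of Section 4 does not require their values. The results do not cover nonconvex regions, or dependence beyond the linear form in Section 4.

## 7. Proofs

We repeatedly use the fact that marginals of log-concave functions are log-concave (Prékopa, 1973). We also use Hardy's inequality: the operator $q\mapsto u^{-1}\int_0^uq(t)\,dt$ and its adjoint $q\mapsto\int_u^1q(t)\,dt/t$ have norm 2 on $L^2(0,1)$.

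For $Z\sim\nu$ and $x\in S$, define
$$m^+(x)=\mathbb E[Z-x\mid Z>x],\qquad m^-(x)=\mathbb E[x-Z\mid Z<x],\qquad m=\min(m^+,m^-).$$

### 7.1. Qualitative stability

The first lemma is the only place where strict convexity and condition (ii) are used.

**Lemma 11.** *Let $\nu$ be rigid and $K>4$. Let $\phi,\psi\le K$ be log-concave probability densities with respect to $\nu$, and let $T$ be the increasing map carrying $\phi\nu$ to $\psi\nu$. Put $v(x)=T(x)-x$ and*
$$R(x)=\frac{\rho\big(\frac{x+T(x)}2\big)\frac{1+T'(x)}2}{\sqrt{\rho(x)\rho(T(x))T'(x)}}\ge1,\qquad D=\int(R-1)\phi\,d\nu.$$
*With $J=\{\phi\ge1/K,\ \psi\circ T\ge1/K\}$,*
$$\int_J\min(1,v^2/m^2)\,d\nu\le C(\nu,K)\,D.$$

**Proof.** Constants depend only on $\nu$ and $K$. The left side is at most one, so we may assume that $D$ is small. The map $T$ is $C^1$ on the interior of the support of $\phi\nu$, and $\phi\rho=((\psi\rho)\circ T)\,T'$. The set $J$ is an interval, and $\int_J(R-1)\,d\nu\le KD$.

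Write $S_\theta=G^{-1}([\theta,1-\theta])$. Fix $\theta\le1/(4K)$ so small that the convexity in (ii) holds outside $S_{2\theta}$. Let $J_0$ be the interquartile interval of $\phi\nu$. The set $\{\phi<1/K\}$ has $\phi\nu$-measure below $1/4$, and likewise for $\psi$, so $J_0\subset J$. Since $\phi,\psi\le K$, both $J_0$ and $T(J_0)$ lie in $S_\theta$, and $J_0$ has length at least $\lambda=1/(2K\sup\rho)$.

*The central part.* Let $\Delta(x,t)=\frac12U(x)+\frac12U(x+t)-U(x+t/2)$, so that $R=e^{\Delta(x,v)}(1+T')/(2\sqrt{T'})$. On the set of $x\in J$ with $x,T(x)\in S_{\theta/2}$, the derivative $T'$ is bounded above and $\rho$ is bounded below. Integrating over this set gives
$$\int\big(\Delta(x,v(x))+v'(x)^2\big)\,dx\le CD. \tag{6}$$

Let $t=\min(\min_{J_0}|v|,\lambda/2)$. If $t>0$, then $v$ has constant sign on $J_0$, say positive, and $\Delta(x,v(x))\ge\Delta(x,t)$. In terms of the measure $U''$,
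$$\Delta(x,t)=\tfrac12\int\min(y-x,\,x+t-y)_+\,U''(dy).$$
Integrating over $[a,a+\lambda]\subset J_0$ gives $\frac18t^2\,U''([a+\lambda/2,a+\lambda])\le CD$. By strict convexity and compactness, $U''$ gives mass at least $c>0$ to every subinterval of $S_\theta$ of length $\lambda/2$. Hence $t\le C\sqrt D$, and for small $D$ this gives $\min_{J_0}|v|\le C\sqrt D$.

Starting from a minimizing point, (6) and Cauchy–Schwarz give $|v|\le C\sqrt D$ along $J\cap S_\theta$ as long as $T$ stays in $S_{\theta/2}$. For small $D$, continuity shows that $T$ cannot leave this set. Thus
$$|v|\le C\sqrt D\quad\text{on }J\cap S_\theta. \tag{7}$$
Since $m$ is bounded below on $S_\theta$, this part of the integral is at most $CD$.

*The ends.* By symmetry we treat only the upper end. Suppose that $J$ extends beyond $x_0=\bar G^{-1}(\theta)$. For $x\in J$ with $x\ge x_0$, put
$$u=\bar G(x),\qquad\tilde u=\bar G(T(x)),\qquad w=\tilde u-u,\qquad E(x)=\frac{u+\tilde u}2-\bar G\Big(\frac{x+T(x)}2\Big).$$
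By (7), $\tilde u<2\theta$ when $D$ is small. Also $E(x_0)\le CD$, because $\rho$ is Lipschitz on $S_{\theta/2}$. Condition (ii) gives
$$E\ge\frac{u+\tilde u}2-\Big(\frac{u^\kappa+\tilde u^\kappa}2\Big)^{1/\kappa}\ge\frac{c\,w^2}{u+|w|}. \tag{8}$$
The last step holds because the middle expression is homogeneous of degree one, is positive for $u\ne\tilde u$, and vanishes to exactly second order at $u=\tilde u$.

Let $\beta=d\tilde u/du=\phi/(\psi\circ T)\le K^2$. Differentiation gives
$$E'(x)=\rho(x)\Big(\sqrt\beta\,(R-1)-\tfrac12(\sqrt\beta-1)^2\Big).$$
Integrate from $x_0$ to any larger $x_1\in J$, with corresponding values $u_1,w_1$. Since $dw/du=\beta-1$, (8) yields
$$\frac{w_1^2}{u_1+|w_1|}+\int_{u_1}^\theta\Big(\frac{dw}{du}\Big)^2du\le CD.$$
Now $|w(u)|\le|w_1|+\int_{u_1}^u|dw/du|$, and $\int_{u_1}^\infty\min(1,w_1^2/u^2)\,du\le4w_1^2/(u_1+|w_1|)$. Hardy's inequality therefore gives
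$$\int_{u_1}^\theta\min(1,w^2/u^2)\,du\le CD. \tag{9}$$

It remains to compare $v/m$ with $w/u$. The concave function $I$ of Example 8 is nondecreasing on $(0,2\theta)$ by (ii). If $|w|\le u/2$, then $|v|\le|w|/I(u/2)\le2|w|/I(u)$. Moreover,
$$m^+(x)\ge\tfrac12\int_{u/2}^u\frac{dt}{I(t)}\ge\frac u{4I(u)},\qquad m^-(x)\ge\mathbb E(x_0-Z)_+\ge\frac{c\,u}{I(u)},$$
where the last step uses $u/I(u)\le\theta/I(\theta)$. So $\min(1,v^2/m^2)\le C\min(1,w^2/u^2)$ in all cases. Letting $x_1\uparrow\sup J$ in (9) completes the proof. ∎

The next lemma replaces a displacement by random jumps with the same mean. The operators that appear are the hazard-rate operators of Efron and Johnstone (1990).

**Lemma 12.** *Let $x\sim\mu=\bigotimes_i\nu_i$, with log-concave densities as factors. Let $a_i$ be a function of $x_1,\dots,x_i$ such that $|a_i|\le m_i(x_i)$ and $\sum_ic_i\le1$, where $c_i=\mathbb E[a_i^2/m_i(x_i)^2\mid x_1,\dots,x_{i-1}]$. Then every convex $V\ge0$ satisfies*
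$$\mathbb E\,V(x+a(x))\le e^8\|V\|_{L^2(\mu)}.$$

**Proof.** Given $x$, generate the coordinates of $Z$ independently as follows. With probability $q_i^+=(a_i)_+/m_i^+(x_i)$, draw $Z_i$ from $\nu_i$ conditioned to lie above $x_i$. With probability $q_i^-=(a_i)_-/m_i^-(x_i)$, draw it from $\nu_i$ conditioned to lie below $x_i$. Otherwise set $Z_i=x_i$. Then $\mathbb E[Z\mid x]=x+a$, so $\mathbb EV(x+a)\le\mathbb EV(Z)$.

Given $(x_k,Z_k)_{k<i}$, the variable $Z_i$ has $\nu_i$-density
$$h_i(z)=1-q_i^+(z)-q_i^-(z)+\int_{-\infty}^z\frac{q_i^+}{\bar G_i}\,d\nu_i+\int_z^\infty\frac{q_i^-}{G_i}\,d\nu_i.$$
Hardy's inequality in quantile coordinates gives $\|h_i-1\|_2\le(1+2\sqrt2)\sqrt{c_i}$. As $h_i$ has mean one, $\|h_i\|_2\le(1+16c_i)^{1/2}\le e^{8c_i}$.

Let $V_i(z_1,\dots,z_i)$ be the $L^2$ norm of $V$ in the remaining coordinates. By Cauchy–Schwarz, $e^{-8(c_1+\dots+c_i)}V_i(Z_1,\dots,Z_i)$ is a supermartingale starting at $\|V\|_{L^2(\mu)}$. The claim follows. ∎

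We now pass to smoothed polyhedra. After affine changes of the coordinates, we may assume that all factors belong to $\mathcal N$. We also add the standard normal law to $\mathcal N$.

Fix vectors $e_1,\dots,e_M\in\mathbb R^d$ and $\varepsilon>0$. Let $z$ follow an $\mathcal N$-product on $\mathbb R^d$, and let $\zeta$ be an independent standard normal vector in $\mathbb R^M$. Until the end of Section 7.2, $\mu$ denotes the law of $x=(z,\zeta)$, again an $\mathcal N$-product. For $b\in\mathbb R^M$ put
$$y_j(x)=\langle e_j,z\rangle+\varepsilon\zeta_j,\qquad P(b)=\{x:y_j(x)\le b_j\text{ for all }j\},$$
$$F(b)=\mu(P(b))=\mathbb E\prod_j\Phi\Big(\frac{b_j-\langle e_j,z\rangle}\varepsilon\Big),\qquad\sigma_j=\partial_jF.$$
The functions $F$ and $\sigma_j$ are smooth, positive and log-concave, and $\sigma_j$ is nondecreasing in $b_k$ for $k\ne j$. Inequalities, minima, maxima and absolute values of vectors are coordinatewise. No constant below depends on $d$, $M$, $\varepsilon$ or the $e_j$.

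**Lemma 13.** *For every $b$ there is $g$ with positive entries such that $\langle\sigma(b),g\rangle\le4$ and the convex function $V=\max_j(y_j-b_j)_+/g_j$ has $L^2(\mu)$ norm at most an absolute constant.*

**Proof.** We use a variational problem modeled on Minkowski's existence proof for polytopes (Schneider, 2014). For $k\ge1$, let $g^k\ge0$ minimize
$$1-F(b+g)+2^{-k}\langle\sigma(b),g\rangle,$$
and let $r_k$ be the minimum. If $g_j^k>0$, then $\sigma_j(b+g^k)=2^{-k}\sigma_j(b)$. Log-concavity then gives $\sigma_j(b+sg^k)\ge2^{-ks}\sigma_j(b)$ for $s\in[0,1]$. Therefore
$$1\ge F(b+g^k)-F(b)\ge\langle\sigma(b),g^k\rangle\int_0^12^{-ks}\,ds,$$
so $\langle\sigma(b),g^k\rangle\le2k$.

Using $g^{k+1}$ as a competitor gives $r_k\le r_{k+1}+(k+1)2^{-k}$. Since $r_k\to0$, it follows that $1-F(b+g^k)\le r_k\le2(k+2)2^{-k}$. Let $g$ be $\sum_kk^{-3}g^k$ plus a sufficiently small positive vector. Then $\langle\sigma(b),g\rangle\le4$ and $\mu(V>k^3)\le2(k+2)2^{-k}$ for all $k$. ∎

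**Lemma 14.** *For all $p,\eta>0$ there is $\delta_0=\delta_0(\mathcal N,p,\eta)>0$ with the following property. If $F(b),F(b')\ge p$ and $F(\frac{b+b'}2)\le e^{\delta_0}\sqrt{F(b)F(b')}$, then $F(b')-F(b\wedge b')\le\eta$.*

**Proof.** Let $B=P(b)$ and $A=P(b')$, and let $\mu_B,\mu_A$ be the corresponding conditional laws. Let $T$ be the triangular map of Knothe (1957) from $\mu_B$ to $\mu_A$. Its component $T_i(x_1,\dots,x_i)$ is the increasing map between the conditional laws of coordinate $i$ given the preceding coordinates. Write $v=T(x)-x$, and let $R_i$ be the ratio of Lemma 11 for $T_i$.

The map $(x+T(x))/2$ is triangular, increasing in each diagonal variable, and takes values in $P(\frac{b+b'}2)$. Change variables one coordinate at a time, using $\prod_i\rho_i(T_i)\partial_iT_i=\prod_i\rho_i(x_i)\,\mu(A)/\mu(B)$. This gives
$$F\Big(\frac{b+b'}2\Big)\ge\sqrt{\mu(A)\mu(B)}\;\mathbb E_{\mu_B}\prod_iR_i.$$
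Since all $R_i\ge1$, we obtain $\sum_i\mathbb E_{\mu_B}(R_i-1)\le e^{\delta_0}-1$.

Let $L_i(x)=\mu(B\mid x_1,\dots,x_i)$, and define $L_i'$ in the same way for $A$. Fix $K>\max(4,1/p)$. Let $\chi_i(x_1,\dots,x_i)$ indicate that, for all $k\le i$, $T_k$ is defined at $x$, $L_k(x)\ge1/K$ and $L_k'(T(x))\ge1/K$. Write $\chi$ for the last of these indicators. Stopping each martingale when it first falls below $1/K$ shows that
$$\mu_B(\chi=0)\le2/(Kp). \tag{10}$$

On $\{\chi_{i-1}=1\}$, the conditional $\nu_i$-densities $L_i/L_{i-1}$ and $L_i'/L_{i-1}'$ are log-concave and at most $K$. Also, $\chi_i=1$ implies that $x_i$ lies in the interval $J$ of Lemma 11. On the same event, the marginal of $\mu_B$ in the first $i-1$ coordinates has density at least $1/K$ with respect to that of $\mu$. Lemma 11 thus gives
$$\Sigma:=\sum_i\mathbb E_\mu\big[\chi_i\min(1,v_i^2/m_i^2)\big]\le C(\mathcal N,K)(e^{\delta_0}-1). \tag{11}$$

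For $r\ge1$, put $a_i=rv_i\chi_i\mathbb 1\{r|v_i|\le m_i\}$ and compute $c_i$ as in Lemma 12. Then replace $a_i$ by zero wherever $c_1+\dots+c_i>1$. The resulting field satisfies the hypotheses of Lemma 12. By Markov's inequality,
$$\mu(\chi=1,\ a\ne rv)\le2r^2\Sigma. \tag{12}$$

Take $g$ and $V$ from Lemma 13, so that $B=\{V=0\}$. If $x\in B$ and $a=rv$, convexity gives $V(T(x))\le V(x+a)/r$. For $t>0$, log-concavity of $F$ gives
$$\mu(0<V\le t)=F(b+tg)-F(b)\le e^{4t/p}-1.$$
Combining these facts with Lemma 12, (10) and (12),
$$\mu(A\setminus B)\le\mu_A(0<V\le t)+\mu_B(V\circ T>t)\le\frac1p\Big(e^{4t/p}-1+\frac C{rt}+\frac2K+2r^2\Sigma\Big),$$
with $C$ absolute. Choose $t$ small, then $r$ and $K$ large, and finally $\delta_0$ small in (11). ∎

### 7.2. The optimal exponent

Put $W=-\log F$, $\tau=\sigma/F=-\nabla W$, $H=\nabla^2W$ and $Q=FH$. We write $H_b[f]=\langle f,H(b)f\rangle$, and similarly for $Q$. The next lemma carries a direction in which $W$ is nearly affine to smaller polyhedra.

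**Lemma 15.** *Let $\omega=b-b'\ge0$ and suppose that $\sigma(b')\ge\sigma(b)/3$. For every $f$ there is $f'$, with $f_j'=f_j$ whenever $\omega_j=0$, such that*
$$Q_{b'}[f']+\frac13\sum_{\omega_j>0}\frac{\sigma_j(b)(f_j-f_j')^2}{\omega_j}\le Q_b[f].$$

**Proof.** For fixed $f$, we have $Q[f]=(\partial_fF)^2/F-\partial_f^2F$ and $(Qf)_j=\sigma_j(\partial_f\log F-\partial_f\log\sigma_j)$. Differentiating and using log-concavity of $\sigma_j$,
$$\partial_jQ[f]=-\sigma_j\,\partial_f^2\log\sigma_j-\frac{(Qf)_j^2}{\sigma_j}\ge-\frac{(Qf)_j^2}{\sigma_j}.$$
Along $b-s\omega$, $0\le s\le1$, solve the linear system $\dot f_j=-\omega_j(Qf)_j/\sigma_j$ with initial value $f$. Then
$$\frac d{ds}Q_{b-s\omega}[f(s)]\le-\sum_j\frac{\omega_j(Qf)_j^2}{\sigma_j}=-\sum_{\omega_j>0}\frac{\sigma_j\dot f_j^2}{\omega_j}.$$
By log-concavity, $\sigma_j\ge\sigma_j(b)/3$ on the whole segment. Integrate, apply Cauchy–Schwarz and take $f'=f(1)$. ∎

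**Lemma 16.** *If $F(b)\ge p$, then for all $f$,*
$$\langle\tau(b),|f|\rangle^2\le C(\mathcal N,p)\,H_b[f].$$

**Proof.** Write $\tau=\tau(b)$. Let $f$ minimize $H_b[f]$ subject to $\langle\tau,|f|\rangle=1$, and let $\gamma$ be the minimum. We must bound $\gamma$ from below, so assume $\gamma\le1/(4\cdot96^2)$. We construct two polyhedra that differ substantially and have deficit at most $\gamma$.

*Step 1: growth along $f$.* For small real $h$, adding $h$ to $f_j$ gives a value of $H_b$ at least $\gamma(1-|h|\tau_j)^2$. Hence $|(H(b)f)_j|\le\gamma\tau_j$. Since $(H(b)f)_j=\tau_j(\langle\tau,f\rangle-\partial_f\log\sigma_j(b))$, it follows that $|\partial_f\log\sigma_j(b)|\le2$. Log-concavity and monotonicity of $\sigma_j$ now give
$$\sigma_j(b')\le e^{2|s|}\sigma_j(b)\quad\text{if }b'\le b+sf\text{ with equality in coordinate }j. \tag{13}$$
For $s\ge0$ we have $b-s|f|\le b-s\,\mathrm{sign}(f_j)f$, with equality in coordinate $j$. Integrating (13) along $b-s|f|$ gives
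$$F(b-s|f|)\ge F(b)(1-se^{2s}). \tag{14}$$

*Step 2: a family of inner polyhedra.* Set $t_0=1/50$ and $a=t_0|f|$. For $|t|\le t_0$ and $u\ge a$, define
$$\mathcal E(t,u)=W(b+tf-u)-W(b)-\tfrac12\langle\tau,u\rangle-\sum_{a_j>0}\tau_ja_j\log\frac{u_j}{a_j}.$$
By (14) with $s=2t_0$, $\mathcal E(t,a)\le\frac52t_0$. Put $y=\langle\tau,u\rangle/t_0$. Jensen's inequality bounds the last sum by $t_0\log y$, so convexity of $W$ gives $\mathcal E(t,u)\ge t_0(y/2-1-\log y)$. Thus $\Xi(t)=\min_u\mathcal E(t,u)$ is attained in a fixed compact set and is continuous.

For a minimizer $u$ and $b'=b+tf-u\le b$, these bounds give
$$\langle\tau,u\rangle\le12t_0,\qquad F(b')\ge e^{-11t_0}F(b). \tag{15}$$
Increasing $u_j$ is feasible, so
$$\tau_j(b')\ge\tau_j\big(\tfrac12+a_j/u_j\big), \tag{16}$$
where the last term is read as zero if $a_j=0$.

Suppose that $u_j=a_j>0$. Then (13) with $s=t-t_0\,\mathrm{sign}(f_j)$, together with (15), gives $\tau_j(b')\le e^{15t_0}\tau_j<\frac32\tau_j$. This contradicts (16). Hence $u_j>a_j$ whenever $a_j>0$.

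*Step 3: $\Xi$ is nearly affine.* By (15) and (16), $\sigma(b')\ge\sigma(b)/3$. Also $0\le b-b'\le2u$. Lemma 15 supplies $f'$, with $f_j'=f_j$ wherever $u_j=0$, such that
$$H_{b'}[f']+\sum_{u_j>0}\frac{\tau_j(f_j-f_j')^2}{u_j}\le6\gamma.$$
For $|t|<t_0$, the path $h\mapsto(t+h,\,u+h(f-f'))$ is feasible for small $|h|$ by Step 2. Since $a\le u$, the second derivative of $\mathcal E$ along it at $h=0$ is at most $6\gamma$. Consequently
$$\limsup_{h\to0}\frac{\Xi(t+h)+\Xi(t-h)-2\Xi(t)}{h^2}\le6\gamma.$$
As $\Xi$ is continuous, $\Xi(t)-3\gamma t^2$ is concave.

*Step 4: the two extreme polyhedra.* Let $u^\pm$ be minimizers at $t=\pm t_0$, and put
$$b^\pm=b\pm t_0f-u^\pm,\qquad\bar u=\tfrac12(u^++u^-),\qquad w=\tfrac12(u^+-u^-).$$
Step 3 and $\Xi(0)\le\mathcal E(0,\bar u)$ give
$$\log\frac{F(\frac{b^++b^-}2)}{\sqrt{F(b^+)F(b^-)}}+\sum_{a_j>0}\tau_ja_j\log\frac{\bar u_j}{\sqrt{u_j^+u_j^-}}\le3\gamma t_0^2. \tag{17}$$
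Both terms are nonnegative, and the logarithm in the sum is at least $w_j^2/(2\bar u_j^2)$.

Give index $j$ the probability $\tau_j|f_j|$. By (15), $\bar u_j/a_j$ has mean at most 12. By (17), $w_j^2/\bar u_j^2$ has mean at most $\gamma$. So with probability at least $1/2$ we have both $\bar u_j\le48a_j$ and $|w_j|\le\bar u_j/96$. For these indices, $|b_j^+-b_j^-|=2|t_0f_j-w_j|\ge a_j$. Hence $\langle\tau,|b^+-b^-|\rangle\ge t_0/2$.

After exchanging $b^+$ and $b^-$ if necessary, $\langle\tau,(b^+-b^-)_+\rangle\ge t_0/4$. Log-concavity and (16) give $F(b^+\wedge b^-)\le e^{-t_0/8}F(b^+)$. Since $F(b^\pm)\ge p/2$,
$$F(b^+)-F(b^+\wedge b^-)>p/1000.$$
The first term in (17) is at most $\gamma$, so Lemma 14 forces $\gamma>\delta_0(\mathcal N,p/2,p/1000)$. ∎

### 7.3. Proofs of the main results

**Proof of Theorem 3.** First let $F(b_0),F(b_1)\ge p_0/2$. Put $f=b_1-b_0$ and $b_s=b_0+sf$, so that $F(b_s)\ge p_0/2$ on $[0,1]$. The deficit is
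$$\delta:=\log\frac{F(b_{1/2})}{\sqrt{F(b_0)F(b_1)}}=\frac12\int_0^1\min(s,1-s)\,H_{b_s}[f]\,ds.$$
By log-concavity, $F(b_s)\le F(b_{1/2})$ throughout one of the intervals $[1/4,1/2]$ and $[1/2,3/4]$. That interval contains an $s$ with $H_{b_s}[f]\le32\delta$. Since $b_0\vee b_1\le b_s+|f|$, log-concavity and Lemma 16 give
$$F(b_0\vee b_1)\le F(b_s)\,e^{\langle\tau(b_s),|f|\rangle}\le\sqrt{F(b_0)F(b_1)}\;e^{\delta+C\sqrt\delta}. \tag{18}$$

Now let $\mu$ be the product measure on $\mathbb R^d$, and let $A,B$ be polytopes of measure greater than $p_0/2$. Choose the $e_j$ to include the outer facet normals of $A$, $B$ and $A+B$. Let $b_0,b_1$ list the values of the support functions of $A,B$ at these vectors. As $\varepsilon\to0$, the values $F(b_0)$, $F(b_1)$ and $F(b_{1/2})$ tend to the measures of $A$, $B$ and $(A+B)/2$. The limit of $F(b_0\vee b_1)$ is at least $\mu(A\cup B)$. So (18) gives, with $\delta=\delta(A,B)$,
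$$\mu(A\triangle B)=2\mu(A\cup B)-\mu(A)-\mu(B)\le2\big(e^{\delta+C\sqrt\delta}-1\big).$$
This proves the claim for $\delta\le1$, and it is trivial for $\delta>1$. Finally, approximate general convex sets from inside by polytopes. The upper limit of the resulting deficits is at most $\delta(A,B)$. ∎

**Proof of Theorem 4.** Let $\mu$ be the law of the other features, $K_t$ the section of the region at $X_i=t$, and $h(t)=\mu(K_t)/p$. Let $X_i'$ be an independent copy of $X_i$. Then
$$\xi_i=2p\,\mathbb E|h(X_i)-1|,\qquad\pi_i=\mathbb E\,\mu(K_{X_i}\triangle K_{X_i'}),$$
and the lower bound follows from Jensen's inequality.

By convexity, $(K_t+K_{t'})/2\subset K_{(t+t')/2}$. If $h(t),h(t')\ge1/2$, Theorem 3 gives
$$\mu(K_t\triangle K_{t'})^2\le C\Big(\big|h\big(\tfrac{t+t'}2\big)-1\big|+|h(t)-1|+|h(t')-1|\Big). \tag{19}$$
Otherwise (19) holds trivially with $C\ge2$.

Let $\rho$ be the density of $X_i$. Unimodality gives $\min(\rho(t+s),\rho(t-s))\le\rho(t)$. The density of $(X_i+X_i')/2$ is therefore $2\int\rho(t+s)\rho(t-s)\,ds\le4\rho(t)$. Taking expectations in (19) gives $\pi_i^2\le6C\,\mathbb E|h(X_i)-1|\le3C\xi_i/p_0$. ∎

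**Proof of Theorem 2.** Log-concave densities are unimodal, so (a) implies (b) and (c) by Theorems 4 and 3.

If $\nu$ is not rigid, one of Examples 7–9 supplies a masking sequence. For $A=K_{-1}$ and $B=K_1$ we have $(A+B)/2\subset K_0$. So $\limsup\delta(A,B)\le0$, while $\mu(A\triangle B)$ stays bounded away from zero. Thus (c) fails.

Next fix $M>0$ and consider the convex regions
$$\{x:|x_1|\le M,\ (x_2,\dots,x_n)\in K_{x_1/M}\}.$$
Put $t_M=\mathbb P(|X_1|>M)$. By (5), dominated convergence and Fatou's lemma, along the sequence
$$p\to q(1-t_M),\qquad\xi_1\to4q\,t_M(1-t_M),\qquad\liminf\pi_1\ge c'/M,$$
for all large $M$, with $c'>0$ independent of $M$. Finite variance gives $t_M=o(M^{-2})$, so (b) fails for $p_0=q/2$. If the support is bounded, then $t_M=0$ for some fixed $M$, which proves the last assertion. Example 10 shows that the exponent cannot be increased. ∎

**Proof of Proposition 5.** Let $\Gamma_i(t)=\mathbb P(Y=1,X_i\le t)-p\,\mathbb P(X_i\le t)$. The function $t\mapsto\mathbb P(Y=1\mid X_i=t)$ is log-concave, so the set where it exceeds $p$ is an interval. Hence
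$$\sup\Gamma_i-\inf\Gamma_i=\mathbb E\big(\mathbb P(Y=1\mid X_i)-p\big)_+=\xi_i/4,$$
and $\widehat\xi_i/4$ is the empirical version of the left side.

An empirical distribution function deviates uniformly by more than $r$ with probability at most $2e^{-2Nr^2}$ (Massart, 1990). Apply this, for every $i$, to $X_i$ and to the variable equal to $X_i$ when $Y=1$ and to $+\infty$ otherwise. With probability at least $1-4ne^{-2Nr^2}$, every $\Gamma_i$ is estimated uniformly within $3r$, and so every $\xi_i$ within $24r$. Take $r=\varepsilon_N/24$ and apply Theorem 4. ∎

**Proof of Proposition 6.** Let $Z$ consist of the first $d=\lfloor n/2\rfloor$ features. Draw $w\sim N(0,I_d/d)$, and draw $j$ uniformly from the remaining indices. Use the region
$$\big\{\,\big|\sqrt{1-\theta^2}\,\langle w,Z\rangle+\theta X_j\big|\le1\,\big\},\qquad\theta=c_1(\log n/N)^{1/4}\le\tfrac12.$$
With probability tending to one, $1/2\le\|w\|\le2$. In that case $p\ge1/3$ and $\pi_j\ge c_2\theta$. The latter holds because membership changes whenever $X_j\in[1,2]$, its copy lies in $[-1,0]$ and $\sqrt{1-\theta^2}\langle w,Z\rangle\in(1-\theta,1)$. The other features with index above $d$ have zero flip probability. So, with $c=c_1c_2$, a rule that makes neither error identifies $j$.

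Given the $N\times d$ data matrix $\mathbf Z$, the vector $\mathbf Zw$ is centered normal with covariance $\mathbf Z\mathbf Z^\top/d$. The expected squared Frobenius distance from this matrix to $I_N$ is $N(N+1)/d\to0$. By Pinsker's inequality, replacing $\mathbf Zw$ by independent standard normal noise changes the joint law of $j$ and the data by $o(1)$ in total variation.

In the modified model, $\mathbb P(Y=1\mid\mathbf X)$ differs from $\Phi(1)-\Phi(-1)$ by at most $C\theta^2(1+X_j^2)$. Its Kullback–Leibler divergence from the model with $\theta=0$ is thus at most $CN\theta^4$. By Fano's inequality, $j$ is identified with probability at most $(CN\theta^4+\log2)/\log(n-d)$, which is below $1/4$ for small $c_1$ and large $N$. Some fixed $(w,j)$ with $1/2\le\|w\|\le2$ therefore has error probability at least $1/2$. ∎

## References

Bobkov, S.G., 1996. Extremal properties of half-spaces for log-concave distributions. Ann. Probab. 24, 35–48.

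Borgonovo, E., Ghidini, V., Hahn, R., Plischke, E., 2023. Explaining classifiers with measures of statistical association. Comput. Stat. Data Anal. 182, 107701.

Breiman, L., 2001. Random forests. Mach. Learn. 45, 5–32.

De, A., Nadimpalli, S., Servedio, R.A., 2022. Convex influences. In: Innovations in Theoretical Computer Science. Revised version (2026): arXiv:2109.03107.

Efron, B., Johnstone, I.M., 1990. Fisher's information in terms of the hazard rate. Ann. Stat. 18, 38–62.

Eldan, R., Klartag, B., 2014. Dimensionality and the stability of the Brunn–Minkowski inequality. Ann. Sc. Norm. Super. Pisa Cl. Sci. 13, 975–1007.

Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. J. R. Stat. Soc., Ser. B 70, 849–911.

Figalli, A., Maggi, F., Pratelli, A., 2009. A refined Brunn–Minkowski inequality for convex sets. Ann. Inst. Henri Poincaré, Anal. Non Linéaire 26, 2511–2519.

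Figalli, A., van Hintum, P., Tiba, M., 2025. Sharp quantitative stability for the Prékopa–Leindler and Borell–Brascamp–Lieb inequalities. arXiv:2501.04656.

Homma, T., Saltelli, A., 1996. Importance measures in global sensitivity analysis of nonlinear models. Reliab. Eng. Syst. Saf. 52, 1–17.

Klivans, A.R., Stavropoulos, K., Vasilyan, A., 2024. Learning intersections of halfspaces with distribution shift: improved algorithms and SQ lower bounds. arXiv:2404.02364.

Knothe, H., 1957. Contributions to the theory of convex bodies. Mich. Math. J. 4, 39–52.

Kuiper, N.H., 1960. Tests concerning random points on a circle. Proc. K. Ned. Akad. Wet., Ser. A 63, 38–47.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283.

Parzen, E., 1979. Nonparametric statistical data modeling. J. Am. Stat. Assoc. 74, 105–121.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

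Schneider, R., 2014. Convex Bodies: The Brunn–Minkowski Theory, second ed. Cambridge University Press.

Strobl, C., Boulesteix, A.L., Kneib, T., Augustin, T., Zeileis, A., 2008. Conditional variable importance for random forests. BMC Bioinform. 9, 307.

Vempala, S., 2010. Learning convex concepts from Gaussian distributions with PCA. In: IEEE Symposium on Foundations of Computer Science, pp. 124–130.
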